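# The Parity Source Coder: rate-uniform corrections at large degree and Gumbel fluctuations at odd degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parity Source Coder stores $M$ unbiased bits in $N=M/\alpha$ bits by means of random parity checks of degree $K$. We determine its excess distortion over the Shannon bound at large $K$, with an exponentially small relative error, uniformly in $\alpha\ge\alpha_0>1$. The exponent is the one predicted by Ciliberti and Mézard, but the prefactor is of order $K^{-1/2}$ instead of $K^{1/2}$. The limit $\alpha\to\infty$ gives the large-$K$ correction to the ground-state energy of the Ising $K$-spin glass. We then resolve the distortion on the scale of single bits. For every $K\ge3$ and $\alpha>1$, the number of errors of a typical code fluctuates by $O(1)$ as the source varies. For odd $K$ its law is asymptotically a discrete Gumbel law, with parameters depending on the code.

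## I. Introduction

The Parity Source Coder (PSC) is a lossy compressor built on a sparse linear code [1,2]. Fix $K\ge3$ and $\alpha>1$, and let $M=\lfloor\alpha N\rfloor$. Each of $M$ checks has $K$ slots, and each slot holds one of $N$ variables, chosen independently and uniformly. We call this graph $G$. A word $y\in\{0,1\}^N$ is decoded as the string $Gy$, whose $a$-th bit is the sum modulo 2 of the variables in check $a$. The source $x$ is uniform on $\{0,1\}^M$. The number of errors of an optimal encoder, and the distortion, are
$$d_G(x)=\min_y|x+Gy|,\qquad D_N=\frac1M\,\mathbb E\,d_G(x),$$
where $|\cdot|$ is the Hamming weight. Thus $d_G$ is the ground-state energy of random $K$-XORSAT.

Let $H$ be the binary entropy in nats. The Shannon distortion $D_{Sh}<1/2$ solves $\alpha(\log2-H(D_{Sh}))=\log2$. Write $1-2D_{Sh}=\tanh z$, so that
$$\alpha(z\tanh z-\log\cosh z)=\log 2,\qquad H'(D_{Sh})=2z, \tag{1}$$
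and put $\Delta=\alpha(1-1/\cosh z)$. Using the one-step cavity method, Ciliberti and Mézard [1] predicted that at fixed $\alpha$ and large $K$ the distortion exceeds $D_{Sh}$ by a term proportional to $\sqrt K e^{-K\Delta}$. The method is heuristic, and it is expected to fail once $\alpha$ exceeds a threshold $\alpha_G(K)$ [3].

On the rigorous side, the second moment method shows that the distortion tends to $D_{Sh}$ as $K\to\infty$ [4], while counting arguments leave a positive gap at finite $K$ [5]. For even $K$, interpolation gives lower bounds on the energy [6]. The recently proved Mézard–Parisi formula [7] makes them exact, through a variational problem over hierarchies of arbitrary depth. These works do not evaluate the gap sharply, and they see $d_G$ only up to $o(N)$.

Our first result gives the gap down to zero rate. Let $X,Y$ be independent Poisson variables with means $K\alpha D_{Sh}$ and $K\alpha(1-D_{Sh})$, and set
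$$\varepsilon=\mathbb P(X>Y)+\tfrac12\mathbb P(X=Y).$$

**Theorem 1.** *For every $\alpha_0>1$ there are $K_0$ and $c>0$ such that, for all $K\ge K_0$ and all $\alpha\ge\alpha_0$,*
$$\limsup_{N\to\infty}\Big|D_N-D_{Sh}-\frac{\varepsilon}{2z\alpha}\Big|\le e^{-cK}\frac{\varepsilon}{2z\alpha}. \tag{2}$$
*Moreover, uniformly in $\alpha\ge\alpha_0$,*
$$\frac{\varepsilon}{2z\alpha}=\frac{\coth(z/2)\sqrt{\cosh z}}{4z\alpha\sqrt{2\pi\alpha}}\;\frac{e^{-K\Delta}}{\sqrt K}\,\big(1+O(1/K)\big). \tag{3}$$

The exponent of [1] is therefore right, and its prefactor is too large by a factor of order $K$. Since $K_0$ does not depend on $\alpha$, the theorem also covers $\alpha>\alpha_G(K)$. It extends to the fully connected model [8]. Let $g_I$, $I\in\{1,\dots,N\}^K$, be independent standard Gaussians, let $\sigma_I=\sigma_{i_1}\cdots\sigma_{i_K}$, and put $\mathcal E_N=N^{-(K+1)/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^N}\sum_Ig_I\sigma_I$.

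**Corollary.** *Let $Q$ be the standard Gaussian tail. For an absolute $c>0$ and all large $K$, every limit point of $\mathcal E_N$ has the form*
$$\sqrt{2\log2}-\frac{Q(\sqrt{2K\log2})}{\sqrt{2\log2}}\big(1+O(e^{-cK})\big). \tag{4}$$

Our second result describes the number of errors of a given code to within a single bit. It does not require $K$ to be large. We write $\mathbb P_x,\mathbb E_x$ for averages over the source at fixed $G$, and "w.h.p." for "with probability tending to one as $N\to\infty$". Put
$$\rho=\frac1{3K}(2e\alpha K)^{-2/(K-2)}.$$

**Theorem 2.** *Let $K\ge3$ and $\alpha>1$.*

*(a) W.h.p., $G$ satisfies $\mathbb P_x(|d_G-\mathbb E_xd_G|\ge r)\le4e^{-2r\sqrt{\rho/\alpha}}$ for all $r\ge0$.*

*(b) Let $K$ be odd, and put $\beta_-=\log(1+\rho/\alpha)$ and $\beta_+=\log(1+2/D_{Sh})$. There are numbers $m_G\in\mathbb R$ and $\beta_G\in[\beta_-,\beta_+]$, depending on $G$, such that in probability*
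$$\sup_{t\in\mathbb Z}\Big|\mathbb P_x(d_G>t)-\exp\big(-e^{\beta_G(t-m_G)}\big)\Big|\longrightarrow0 .$$

At odd $K\ge3$ the PSC thus already has the extreme value law of the random energy model [8]. The closest earlier result we know is the Gumbel law of Subag and Zeitouni [9] for the spherical pure $p$-spin model. Our proof uses no information on the pattern of replica symmetry breaking.

Several ingredients come from earlier work. The link between dual distance and covering is classical [10], and so is the passage from a Poincaré inequality to exponential tails [11]. Fourier expansions have been used to prove disorder chaos in [12]. Counting only locally optimal assignments goes back to [13], and the comparison of diluted and Gaussian models follows [14]. The idea that invariance under independent increments forces an exponential intensity appears in [15].

## II. The dual code

We need slightly more general systems. They have $N-O(1)$ variables, at most $\alpha N$ *ordinary* checks with $K$ slots, and a bounded number of *short* checks with $K-1$ slots. All slots are filled independently and uniformly. A set $w$ of checks is *dual* if every variable occupies an even number of its slots. A system is *good* if every nonempty dual set contains at least $\rho N$ ordinary checks.

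**Lemma 1.** *Such a system is good w.h.p.*

*Proof.* Let $N'$ be the number of variables. Pairing the slots shows that a set with $n$ slots is dual with probability at most $(n/N')^{n/2}$. This disposes of the sets containing only short checks. The bound decreases in $n$ for $n\le N'/e$. Hence the expected number of dual sets with $k$ ordinary checks, $1\le k\le\rho N$, is at most a constant times
$$\big[e\alpha K\,(Kk/N)^{K/2-1}(N/N')^{K/2}\big]^k .$$
The bracket is at most $1/2$ for large $N$, and it tends to zero for fixed $k$. So the sum over $k$ tends to zero. ∎

For a function $f$ of the source write $f=\sum_w\hat f(w)\prod_{a\in w}(-1)^{x_a}$, and let $\partial_af=\frac12(f|_{x_a=0}-f|_{x_a=1})$. If $f$ is a function of the number of errors $d$, it is invariant under $x\mapsto x+Gy$. Then $\hat f$ is supported on dual sets. By Parseval's identity, in a good system
$$\operatorname{Var}_x f\le\frac1{\rho N}\sum_{a\text{ ordinary}}\mathbb E_x(\partial_af)^2. \tag{5}$$

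*Proof of Theorem 2(a).* Take $f=e^{\lambda(d-\mathbb E_xd)/2}$ and $\mathcal L(\lambda)=\mathbb E_xf^2$. One source bit changes $d$ by at most one, so $\mathbb E_x(\partial_af)^2\le\lambda^2\mathcal L(\lambda)/16$. Then (5) gives
$$\Big(1-\frac{\lambda^2\alpha}{16\rho}\Big)\mathcal L(\lambda)\le\mathcal L(\lambda/2)^2 .$$
Iterate from $\lambda=\pm2\sqrt{\rho/\alpha}$, using $\mathcal L(2^{-j}\lambda)^{2^j}\to1$. We obtain $\mathcal L(\lambda)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}<2$, and Markov's inequality concludes the proof. ∎

## III. Stable words

In this section and the next, constants depend only on $\alpha_0$. We take $K$ large and then $N$ large. By (1), $z\asymp\alpha^{-1/2}$, $\Delta\asymp1$ and $D_{Sh}\asymp1$.

We first prove (3). With $\Lambda=K\alpha/\cosh z$, the means of $Y$ and $X$ are $\Lambda e^{\pm z}/2$. Therefore $\mathbb P(Y-X=j)=e^{-K\Delta+zj}\psi_j$, where
$$\psi_j=\int_{-\pi}^{\pi}e^{-\Lambda(1-\cos\phi)}\cos(j\phi)\frac{d\phi}{2\pi}=\frac{1+O((1+j^2)/\Lambda)}{\sqrt{2\pi\Lambda}}$$
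is the law of the difference of two independent Poisson variables of mean $\Lambda/2$. Now $\frac12+\sum_{j\ge1}e^{-zj}=\frac12\coth(z/2)$ and $\Lambda z^2\asymp K$. Summing over $j$ gives (3), and in particular $\varepsilon\asymp K^{-1/2}e^{-K\Delta}$.

Until Section IV C we assume $\alpha\le e^{8K}$. We put $\delta=e^{-K\Delta/3}$, so that $\varepsilon\asymp\delta^3/\sqrt K$. The letter $\gamma$ denotes a quantity $e^{-cK}\varepsilon$, where $c>0$ may decrease from line to line.

Given $y$, label check $a$ and each of its slots by $s_a=+1$ if $a$ is satisfied, and by $s_a=-1$ otherwise. Let $\eta_i=\pm1$ be independent fair coins. Variable $i$ is *stable* if
$$h_i(y)=\tfrac12\eta_i(-1)^{y_i}+\sum_{\text{slots holding }i}s_a>0 .$$
A word is stable if all its variables are.

Let $\nu_\pm=(1\pm\tanh z)/2$. Call numbers $(\lambda_s)$ *admissible* if each is within $K^2\delta\sqrt\alpha$ of $K\alpha\nu_s$. For two words the slots carry pairs of labels. We then call $(\lambda_{ss'})$ admissible if each is within the same distance of $K\alpha\nu_s\nu_{s'}$.

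**Lemma 2.** *Give a variable independent Poisson numbers of labelled slots, with admissible means. It is unstable with probability $\varepsilon+O(\gamma)$. For pairs of labels this holds for each word, and the variable is unstable for both with probability $O(\gamma)$, whatever the joint law of the two fair coins.*

*Proof.* At the central values of the means, the first probability is exactly $\varepsilon$. Since $\sum_s\nu_se^{-zs}=1/\cosh z$, a Chernoff bound on the sum of all labels bounds the second by
$$e^{-K\alpha(1-1/\cosh^2z)}=e^{-K\Delta(1+1/\cosh z)}\le\gamma .$$
Now change a mean from $\lambda$ to $\lambda(1+v)$, with $|v|\le CK\delta/\sqrt\alpha$, and let $q=1/(K^2\delta)$. The $q$-th moment of the likelihood ratio is $\exp\{\lambda[(1+v)^q-1-qv]\}\le C$. By Hölder's inequality, the old and new probabilities $P,P'$ of any event satisfy $P'\le C^{1/q}P^{1-1/q}$. The same holds with $P$ and $P'$ exchanged. Since $\log(1/\varepsilon)=O(K)$, the estimates change only by factors $1+O(K^3\delta)$. ∎

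Suppose that prescribed numbers of labelled slots are placed independently and uniformly in a set $V$ of variables, and that these numbers divided by $|V|$ are admissible. This is the Poisson model conditioned on its totals, an event of polynomially small probability. Hence
$$\mathbb P(\text{all of }V\text{ is stable for the }m\text{ words})\le e^{-m|V|(\varepsilon-\gamma)+o(N)},\qquad m=1,2. \tag{6}$$

We can now prove the lower bound in (2). By concavity of $H$ and (1), the expected number of words with $t$ errors is
$$2^{N-M}\binom Mt\le Ce^{2z(t-MD_{Sh})}.$$
This is exponentially small for $t\le M(D_{Sh}-\delta/\sqrt\alpha)$. For larger $t$, up to $t_1=MD_{Sh}+N(\varepsilon-2\gamma)/(2z)$, estimate (6) applies. So w.h.p. no stable word has at most $t_1$ errors.

With probability bounded away from zero as $N\to\infty$, no check repeats a variable. On this event, flipping $y_i$ changes the number of errors by the sum of the labels of $i$. An optimal word that maximizes $\sum_i\eta_i(-1)^{y_i}$ is then stable. Thus $\liminf\mathbb P(d_G>t_1)>0$. Resampling one check and its source bit changes $d_G$ by at most one, so the total variance of $d_G$ is at most $M$. It follows that $\mathbb E d_G\ge t_1-o(N)$, as required.

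## IV. Corrections

For the upper bound we show that a fraction $e^{-O(\gamma)N}$ of the sources can be encoded with
$$t=\lfloor MD_{Sh}+N\varepsilon/(2z)\rfloor$$
errors, and we then use Theorem 2(a). Let $Z$ count the stable words that have exactly $t$ errors and weight at most $(1-\delta^2)N/2$. The weight restriction excludes nearly opposite pairs, and it leaves at least $2^Ne^{-\delta^4N}$ words. From (1),
$$2^{N-M}\binom Mt=e^{N(\varepsilon+O(\varepsilon^2))},\qquad e^{-z(M-2t)}\cosh^Mz\asymp2^{-N}e^{N\varepsilon}. \tag{7}$$

### A. First moment

Fix $G$. Let $Q_t$ be the probability that all variables are stable when the violated checks form a uniform set of size $t$. It is nonincreasing in $t$.

Suppose instead that checks are violated independently, with probability $t/M+\delta/\sqrt\alpha<1/2$. Let $\varepsilon_i\le1/2$ be the probability that $i$ is then unstable. Stability is increasing in the labels and in the signs $\eta_i(-1)^{y_i}$. Increasing events are positively correlated under a product measure (Harris's inequality). Together with Hoeffding's inequality, this gives
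$$Q_t+Ce^{-2\delta^2N}\ge\prod_i(1-\varepsilon_i)\ge\exp\Big(-\sum_i(\varepsilon_i+\varepsilon_i^2)\Big).$$
The empirical degree distribution converges to the Poisson law of mean $K\alpha$, and only $o(N)$ variables occur twice in a check. By Lemma 2, w.h.p. $\sum_i\varepsilon_i\le N(\varepsilon+\gamma)$ and $\sum_i\varepsilon_i^2\le N\gamma$. Since $\delta^2\gg\varepsilon$, (7) yields
$$\mathbb E[Z\mid G]\ge e^{-\gamma N}\quad\text{w.h.p.} \tag{8}$$

### B. Second moment

We claim that $\mathbb EZ^2\le e^{\gamma N}$. Fix two words $y,y'$ that differ on a set $U$ of size $uN$, so that $u\le1-\delta^2$. Put $r=(1-2u)^K$. If check $a$ has $j_a$ slots in $U$, its labels satisfy $s'_a=(-1)^{j_a}s_a$.

Tilt the law of each check by $e^{\zeta(s_a+s'_a)}$, with normalization $\cosh^2\zeta+r\sinh^2\zeta$. Call the new law $\tilde{\mathbb P}$; the checks remain independent. There are at most $2^Ne^{NH(u)}$ pairs with a given $u$. By (7) they contribute at most $Ce^{Nf(u)}\tilde{\mathbb P}(y,y'\text{ stable})$ to $\mathbb EZ^2$, where
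$$f(u)=2\varepsilon+H(u)-\log2+C|r|\qquad\text{for }\zeta=z, \tag{9}$$
$$f(u)=\varepsilon+H(u)-\Delta(1-r)/2\qquad\text{for }\zeta=z/2. \tag{10}$$

Reveal the labels, and reveal which slots lie in $U$. Given these data, the slots are placed independently and uniformly within $U$ and within $U^c$. By Hoeffding's inequality, outside an event of probability $Ce^{-2\delta^2N}$, the number of slots with each label in each of the two sets is within $K\delta\sqrt\alpha N$ of its mean. We then call the data *typical*.

Choose a constant $u_0\in(0,1/2)$ with $H(u_0)\le\Delta/8$ for all $\alpha\ge\alpha_0$.

*Distant pairs: $u_0\le u\le1-u_0$.* For large $K$, (9) gives $f(u)\le2\varepsilon-(1-2u)^2/4$. This is negative unless $|1-2u|<\delta$. In that case the mean number of slots labelled $(s,s')$ per variable of $U^c$ or $U$ is
$$\frac{KM}N\,\nu_s\nu_{s'}\,\frac{1\pm ss'(1-2u)^{K-1}}{1+r\tanh^2z}.$$
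Since $\sqrt\alpha\,\delta^{K-2}\le1$, typical data are admissible. By (6), the contribution is at most
$$Ce^{2\varepsilon N}\big(e^{-2\delta^2N}+e^{-2(\varepsilon-\gamma)N+o(N)}\big)\le e^{3\gamma N}.$$

*Intermediate pairs: $\delta^2\le v\le u_0$, where $v=\min(u,1-u)$.* Use (10) and $r\le e^{-2Kv}$. For $v\ge1/K$ we have $(1-r)/2\ge0.4$. For $K^{-2}\le v\le1/K$ we have $(1-r)/2\ge0.4Kv$ and $H(v)\le v(1+2\log K)$. In both ranges $f<0$. For $v\le K^{-2}$ we have $(1-r)/2\ge(K-1)v$, whence
$$f(u)\le\varepsilon+v\log(C\delta^3/v). \tag{11}$$
This too is negative when $v\ge\delta^2$.

*Close pairs: $u<\delta^2$.* We keep $\zeta=z/2$ and the bound (11). Let $p=(1-r)/2$ and $p'=(1-(1-2u)^{K-1})/2$, both at most $K\delta^2$. The mean number of slots with $s_a=s$ per variable of $U^c$ is
$$\frac{KM}N\,\nu_s\,\frac{1+p'(e^{-zs}-1)}{1-p(1-1/\cosh z)}=K\alpha\nu_s+O(K^2\delta^2\sqrt\alpha).$$
So for typical data, (6) applies to $y$ on $U^c$. We show below that
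$$\tilde{\mathbb P}(U\text{ is stable for both words})\le C\sqrt M\,(C\delta^{1/4})^{uN}. \tag{12}$$
By conditional independence of $U$ and $U^c$, the contribution is then at most
$$e^{N[\varepsilon+u\log(C\delta^3/u)]+o(N)}\Big(e^{-2\delta^2N}+e^{-(1-u)(\varepsilon-\gamma)N}(C\delta^{1/4})^{uN}\Big).$$
Since $u\log(A/u)\le A$, the first term is exponentially small. The second is at most $e^{N(\gamma+u\varepsilon+C\delta^{13/4})+o(N)}=e^{O(\gamma)N}$.

To prove (12), let the number of checks be Poisson with mean $M$, at the cost of a factor $C\sqrt M$. For $i\in U$, let $g_i$ be the part of $h_i(y)$ that comes from the coin and from the checks with $j_a=1$. These checks have uniform labels and reach each $i$ at a rate of order $K\alpha$. So the $g_i$ are independent half-integers whose point masses are $O((K\alpha)^{-1/2})$.

The corresponding part of $h_i(y')$ is $-g_i$. For each $i$, choose the stability inequality in which this part equals $-|g_i|$. Summing the chosen inequalities gives
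$$\sum_{i\in U}|g_i|\le\sum_{a:\,j_a\ge2}m_as_a,\qquad |m_a|\le j_a. \tag{13}$$
Here $m_a$ depends only on the variables in $a$ and on the signs of the $g_i$. The checks on the right form a Poisson process independent of the $g_i$. Those with $j_a=j$ have total rate at most $CM(Ku)^j$. Given their variables, their labels have bias at most $z$.

Put $A=\delta^{-1/4}$ and define $\mu>0$ by $\sinh(\mu/2)=A/\sqrt\alpha$. Then $e^\mu\le9A^2$ and $\sinh(j\mu/2)\le je^{j\mu/2}A/\sqrt\alpha$. Therefore
$$\log\tilde{\mathbb E}\big[e^{\mu\sum m_as_a}\,\big|\,g\big]\le CM\sum_{j\ge2}(Ku)^j(\cosh j\mu-1+z\sinh j\mu)\le CNA^2\sum_{j\ge2}j^2(9KA^2u)^j .$$
The last expression is at most $CNK^2A^6u^2\le uN$. Also,
$$\tilde{\mathbb E}e^{-\mu|g_i|}\le\frac{C}{\sqrt{K\alpha}\,\sinh(\mu/2)}\le\frac CA .$$
The exponential Markov inequality applied to (13) proves (12). Summing over the at most $N+1$ values of $u$ proves the claim.

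By Markov's inequality, $\mathbb E[Z^2\mid G]\le e^{2\gamma N}$ w.h.p. With (8) and Cauchy–Schwarz, this gives $\mathbb P_x(d_G\le t)\ge e^{-4\gamma N}$ w.h.p. For $\alpha\le e^{8K}$ we have $\rho\ge c/K$. Theorem 2(a) then gives, w.h.p.,
$$\mathbb E_xd_G\le t+C\sqrt{K\alpha}\,\gamma N .$$
Since $z\alpha\asymp\sqrt\alpha$, this completes the proof of (2) for $\alpha\le e^{8K}$.

### C. Low rates

For every $\alpha>1$, with an absolute constant $C$,
$$\big|\sqrt\alpha\,(1-2D_N)-\mathcal E_N\big|\le C\alpha^{-1/4}+o(1). \tag{14}$$
To see this, let $M$ be Poisson with mean $\alpha N$, which changes $\mathbb Ed_G$ by $o(N)$. Then $(M-2d_G)/\sqrt\alpha=\max_\sigma\sum_I\xi_I\sigma_I$. The $\xi_I$ are independent and symmetric, with variance $N^{1-K}$ and fourth moment $N^{1-K}/\alpha+3N^{2-2K}$.

Replace the maximum by $\tau^{-1}\log\sum_\sigma\exp(\tau\sum_I\xi_I\sigma_I)$, with error at most $N\log2/\tau$. The fourth derivative of this function in any $\xi_I$ is at most $2\tau^3$ in absolute value. By Taylor's formula, replacing the $\xi_I$ one at a time by Gaussians of the same variance costs $O(\tau^3N/\alpha)+o(N)$. The choice $\tau=\alpha^{1/4}$ gives (14).

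The value of $\sqrt\alpha(1-2D_N)$ asserted by (2) is $\sqrt\alpha\tanh z-\varepsilon/(z\sqrt\alpha)$. By (1), both $\sqrt\alpha\tanh z$ and $z\sqrt\alpha$ equal $\sqrt{2\log2}+O(1/\alpha)$. By the Berry–Esseen theorem, $\varepsilon=Q(\sqrt{K\alpha}\tanh z)+O(\alpha^{-1/2})$. So for $\alpha\ge e^{8K}$ the asserted value is within $O(e^{-2K})$ of the main term of (4). The error in (14) is also $O(e^{-2K})$. Both errors are exponentially smaller than $\varepsilon\asymp2^{-K}/\sqrt K$.

Applying (14) at $\alpha=e^{8K}$, where (2) is known, proves the Corollary. Applying it again at each larger $\alpha$ completes the proof of Theorem 1. ∎

## V. Fluctuations

We now prove Theorem 2(b). Fix an odd $K\ge3$ and $\alpha>1$; constants may depend on both. A typical graph contains small groups of variables of very large degree, which we call hubs. We show that different settings of the hubs behave like the independent levels of a random energy model.

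### A. Short checks

Let $B$ be a system as in Section II with $\ell$ short checks, and let $u_t=\mathbf 1\{d_B\le t\}$. Write $|w|_s$ for the number of short checks in $w$. For $0<\kappa<1$ put
$$\mathcal S_\kappa(B)=\sum_t\sum_{w\ne\emptyset}\hat u_t(w)^2\kappa^{|w|_s}.$$

**Lemma 3.** $\displaystyle\limsup_{N\to\infty}\mathbb E\big[\mathbf 1\{B\text{ good}\}\,\mathcal S_\kappa(B)\big]\le\frac{\alpha^2}{4\rho^2(1-\kappa)(\ell+1)}.$

*Proof.* Let $S$ be $B$ with one ordinary check removed. Let $\langle\cdot\rangle$ be the uniform average over the affine hull, over $\mathbb F_2$, of the optimal words of $S$. A parity is either constant on the optimal words or balanced on their hull. Adding a check $b$ raises the minimum by one exactly when all optimal words violate $b$. Hence, in the system $S+b$,
$$\partial_bu_t=\tfrac12\mathbf 1\{d_S=t\}\,\big\langle(-1)^{\sum_{i\in b}y_i}\big\rangle. \tag{15}$$
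This identity holds for any check of any system. In particular $\sum_t\mathbb E_x(\partial_bu_t)^2\le1/4$, and by (5) every good system has $\sum_t\operatorname{Var}_xu_t\le\alpha/(4\rho)$.

Take two uniform sources for $S$. They agree on the ordinary checks, and their signs have correlation $\kappa$ on each short check, independently. Let $d_S,d'_S$ be their minima. Draw $y,y'$ independently from the two hulls, and let $R$ be the average of $(-1)^{y_i+y'_i}$ over $i$. Define
$$q_p=\mathbb E\big[\mathbf 1\{d_S=d'_S\}R^p\big].$$
If $b$ is a random check with $p$ slots, (15) gives, in $S+b$,
$$\mathbb E\sum_t\sum_{w\ni b}\hat u_t(w)^2\kappa^{|w\setminus b|_s}=q_p/4. \tag{16}$$

When $B$ is good, each nonempty $w$ with $\hat u_t(w)\ne0$ contains at least $\rho N$ ordinary checks. By symmetry and (16) with $p=K$, the expectation in the lemma is at most $\alpha q_K/(4\rho)$. Since $K-1$ is even, $q_K\le q_{K-1}$.

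Now use (16) with $p=K-1$. The random variable on its left is at most $1/4$, so restricting to good $S+b$ costs $o(1)$. The $\ell+1$ short checks of $S+b$ are exchangeable, and $j\kappa^{j-1}\le1/(1-\kappa)$ for all $j\ge1$. Therefore
$$\frac{q_{K-1}}4\le\frac{\mathbb E\big[\mathbf 1\{S+b\text{ good}\}\sum_t\operatorname{Var}_xu_t\big]}{(\ell+1)(1-\kappa)}+o(1)\le\frac{\alpha}{4\rho(\ell+1)(1-\kappa)}+o(1).\qquad∎$$

### B. Hubs

We use three integers $L,n,\ell$. Limits are taken in the order $N\to\infty$, then $\ell\to\infty$, then $n\to\infty$, then $L\to\infty$.

Let $B$ have $N-Kn-L$ variables, $M-n-\ell$ ordinary checks and $\ell$ short checks. For $Kn<k\le Kn+L$ we build a graph $G_k$ from $B$:

1. Add $Kn+L$ variables. The first $k$ are the hubs, and the others remain isolated.
2. Complete each short check $b$ with an independent uniform hub $i(b)$.
3. Split the first $Kn$ hubs into $n$ blocks of size $K$, and put one new check on each block.

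*After a random relabelling of its variables and checks, $G_k$ is within $o(1)$ of $G$ in total variation as $N\to\infty$.* Indeed, fix the map $i(\cdot)$. The new variables and the $n+\ell$ checks that touch them form a fixed forest. A *copy* of this forest in $G$ is an injective choice of variables and checks in which the chosen variables occupy the prescribed slots and no others. Given that a particular choice is a copy, $G$ is a relabelled $G_k$. So the randomly relabelled $G_k$ has density $\mathcal N/\mathbb E\mathcal N$ with respect to $G$, where $\mathcal N$ counts the copies. We have
$$\mathbb E\mathcal N\sim(Ne^{-K\alpha})^{Kn+L}M^{n+\ell}N^{-Kn-\ell}.$$
This expression factorizes over the components of the forest, and each factor is of order $N$. A copy of a component meets only boundedly many others, because their variables have bounded degree. The same computation for two disjoint copies thus shows that each component count has variance $o(N^2)$. For the same reason, $\mathcal N$ is the product of the component counts up to terms of lower order. Hence $\mathcal N/\mathbb E\mathcal N\to1$ in probability, and so in $L^1$.

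Write $x$ for the source on the ordinary checks of $B$, and $J\in\{\pm1\}^\ell$ for the source signs on the short checks. Write $s\in\{\pm1\}^k$ for the values of the hubs. The source bits of the block checks can be set to zero by changing the signs of some hubs, which leaves $J$ uniform. Let $W(s)$ be the number of blocks whose product is $-1$. Given $G_k$,
$$d_{G_k}\overset{\rm law}=\min_s\Big[W(s)+d_B\big(x,(J_bs_{i(b)})_b\big)\Big]. \tag{17}$$
Let $P(t)=\mathbb P(d_B\le t\mid B)$. The expected number of $s$ for which the bracket is at most $t$ is
$$\lambda_k(t)=\sum_sP(t-W(s))=2^{k-n}\sum_{j=0}^n\binom njP(t-j). \tag{18}$$
We study it on the window $\mathcal W_k=\{t:1/L\le\lambda_k(t)\le L\}$.

Assume that $B$ is good. Flipping the source bit of a violated check lowers $d_B$ by one. Counting such flips gives $t\,\mathbb P(d_B=t\mid B)\le M\,\mathbb P(d_B=t-1\mid B)$. On the other hand, (5) applied to $u_{t-1}$ gives
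$$P(t-1)(1-P(t-1))\le\frac{\alpha}{2\rho}\,\mathbb P(d_B=t\mid B).$$
Consequently
$$e^{\beta_-}\le P(t)/P(t-1)\le e^{\beta_+}. \tag{19}$$
The upper bound holds whenever $t\ge MD_{Sh}/2$, and the lower bound whenever in addition $P(t)\le1/2$.

If $\lambda_k(t)\ge1/L$, then $P(t)\ge2^{-k}/L$, and the counting bound of Section III forces $t\ge\frac34MD_{Sh}$. If $\lambda_k(t)\le L$, then $P(t)\le L2^{-(K-1)n}$. So for large $n$ and $t\in\mathcal W_k$, (19) holds throughout $[t-n,t+1]$. It follows that $\mathcal W_k$ is a nonempty interval of length $O(\log L)$. At its two ends, $\lambda_k$ is of order $1/L$ and of order $L$.

For $t\in\mathcal W_k$, draw $s$ with probability proportional to $P(t-W(s))$. By (19), comparing the ratios of successive terms in (18), $W(s)$ lies stochastically between the binomial laws with $n$ trials and parameters $1/(1+e^{\beta_\pm})$. Hence there are constants $0<\theta_-<\theta_+<1$ such that
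$$\theta(s):=1-2W(s)/n\in[\theta_-,\theta_+] \tag{20}$$
with probability tending to one as $n\to\infty$.

### C. The Poisson limit

**Lemma 4.** *Fix $L$ and $k-Kn$. As $N$, $\ell$ and $n$ tend to infinity in this order,*
$$\mathbb E\max_{t\in\mathcal W_k}\big|\mathbb P_x(d_{G_k}>t)-e^{-\lambda_k(t)}\big|\to0 .$$

*Proof.* Condition on a good $B$. The window has bounded length, so it suffices to treat one $t\in\mathcal W_k$, with estimates uniform in $t$ and $B$. We compute the first two moments of $\mathbb P_x(d_{G_k}>t)$ over the random map $i(\cdot)$. For the $m$-th moment, $m\in\{1,2\}$, take $m$ independent sources $(x^c,J^c)$.

A *sector* is a pair $v=(c,s)$ with $c\le m$. Let $T$ be the set of sectors for which the bracket in (17), computed with source $c$, is at most $t$. The $m$-th moment is $\mathbb P(T=\emptyset)$. Sector $v$ belongs to $T$ with probability $p(v)=P(t-W(s))$, and $\sum_vp(v)=\mu:=m\lambda_k(t)$. It is enough to show that $|T|$ is asymptotically Poisson with mean $\mu$.

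*Step 1: independence.* Regard $v=(c,s)$ as the function $(J^1,\dots,J^m,i)\mapsto J^cs_i$ on $\Omega=\{\pm1\}^m\times\{1,\dots,k\}$. Short check $b$ carries an independent uniform point $\omega_b\in\Omega$, and its sign in sector $v$ is $v(\omega_b)$. Call a tuple of sectors *free* if no entry is a function, on $\Omega$, of the earlier entries.

Suppose $v$ is not a function of $v^1,\dots,v^r$, and put $\psi=\mathbb E[v\mid v^1,\dots,v^r]$. Then $\mathbb E\psi=0$ and $\mathbb E\psi^2\le\kappa$, for some $\kappa<1$ depending only on $k$. Condition on all the $x^c$ and all the $v^j(\omega_b)$; this determines which $v^j$ lie in $T$. In the Fourier expansion of $\mathbf 1\{v\in T\}$, the conditioning replaces each $v(\omega_b)$ by $\psi(\omega_b)$. The terms remain orthogonal. So the conditional probability of $v\in T$ has variance at most $\mathcal S_\kappa(B)$. By induction, every free tuple satisfies
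$$\Big|\mathbb P(v^1,\dots,v^r\in T)-\prod_jp(v^j)\Big|\le r\sqrt{\mathcal S_\kappa(B)}. \tag{21}$$
For fixed $n$ there are finitely many free tuples. By Lemma 3, the sum of all these errors tends to zero in probability as $N$ and then $\ell$ tend to infinity. We omit it from now on.

*Step 2: generic tuples.* Fix $r$. Call a tuple $v^j=(c^j,s^j)$, $j\le r$, *generic* if the following hold for a suitable constant $a_r>0$.

(i) Every vector of $\{\pm1\}^r$ occurs as $(s^1_i,\dots,s^r_i)$ for some hub $i$.

(ii) If a sector $v=(c,s)$ is a function of the tuple but is not one of its entries, then there is an index $j$ such that $v$ is not a function of $(v^l)_{l\ne j}$ and $W(s)\ge W(s^j)+a_rn$.

By (i), a generic tuple is free in every order. We claim that $r$ sectors drawn independently from $p/\mu$ are generic with probability tending to one as $n\to\infty$.

Property (i) holds because the first hubs of the blocks have independent uniform values. Given (i), a sector as in (ii) equals $\Phi(v^1,\dots,v^r)$ for a unique $\Phi:\{\pm1\}^r\to\{\pm1\}$, which is not a coordinate function. Reversing all the $J^c$ shows that $\Phi$ is odd. Setting all $J^c=1$ gives $s_i=\Phi(s^1_i,\dots,s^r_i)$. There are finitely many possible $\Phi$, so we may fix one and define $s$ by this formula.

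Condition on the values $\theta_l=\theta(s^l)$, which we may assume satisfy (20). The block products of $s^l$ are then in uniformly random order, and each block is uniform given its product. So the product of $s^l$ over a nonempty proper subset of a block has mean zero. Expanding $\Phi$ in its Fourier series, we find
$$\mathbb E\,\theta(s)=\sum_{A\ne\emptyset}\hat\Phi(A)^K\prod_{l\in A}\theta_l,\qquad\operatorname{Var}\theta(s)=O(1/n).$$
The variance bound holds because two blocks are within $O(1/n)$ of being independent.

Among the coordinates on which $\Phi$ depends, choose $j$ with the largest $\theta_j$. There are three cases.

- If $\Phi$ is not a signed monomial, the mean is at most $\theta_j\max_A|\hat\Phi(A)|$, by Parseval's identity and $K\ge3$. This maximum is less than one.
- If $\Phi$ is a signed monomial of degree at least two, the mean is at most $\theta_+\theta_j$.
- If $\Phi$ is minus a coordinate, the mean is $-\theta_j$, since $K$ is odd.

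In each case the mean is below $\theta_j$ by a positive constant. Chebyshev's inequality gives the bound on $W(s)$. Since $\Phi$ depends on coordinate $j$, property (i) shows that $v$ is not a function of the other entries. This proves the claim.

*Step 3: moments.* Let $\mathcal B_r$ be the event that $T$ contains a free $r$-tuple and a further sector that is a function of it. By (21) and Step 2, the non-generic tuples contribute $o(1)$ to $\mathbb P(\mathcal B_r)$.

A generic tuple determines at most $2^{2^r}$ sectors $v$. For each $v$ outside the tuple, delete the entry $v^j$ given by (ii) and append $v$. The new tuple is free, and $p(v)\le e^{-\beta_-a_rn}p(v^j)$ by (19). Applying (21) to it gives
$$\mathbb P(\mathcal B_r)\le o(1)+2^{2^r}e^{-\beta_-a_rn}\mu^r\to0 .$$

Let $Y_r$ count the free ordered $r$-tuples in $T$. By (21) and Step 2, $\mathbb EY_r=\mu^r+o(1)$. Outside $\mathcal B_1\cup\dots\cup\mathcal B_{r-1}$,
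$$Y_r=|T|(|T|-1)\cdots(|T|-r+1).$$
Moreover,
$$Y_r^{1+1/r}\le|T|\,Y_r\le Y_{r+1}+2^{2^r}Y_r,$$
so the $Y_r$ are uniformly integrable. The laws of $|T|$ are tight, since $\mathbb E|T|=\mu\le2L$. Along any subsequence on which $\mu$ and the law of $|T|$ converge, the limit law has factorial moments $\mu^r$. It is therefore Poisson. ∎

### D. The exponential intensity

It remains to show that $\lambda_k$ is nearly exponential on $\mathcal W_k$ for most $k$. Let $B$ be good and put
$$\beta(t)=\log\frac{\lambda_k(t+1)}{\lambda_k(t)},$$
which does not depend on $k$. The union $\mathcal W$ of the $L$ windows is an interval of length $O(L)$. By (19), $\beta(t)$ and $\beta(t-1)$ lie in $[\beta_-,\beta_+]$ for $t\in\mathcal W$.

For such $t$, draw $j$ with probability proportional to $\binom njP(t-j)$. Shifting the index in (18) gives
$$\frac{\lambda_k(t+1)}{\lambda_k(t)}\ge\mathbb E\frac{n-j}{j+1},\qquad\frac{\lambda_k(t-1)}{\lambda_k(t)}\ge\mathbb E\frac j{n-j+1}.$$
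By Cauchy–Schwarz and (20), the product of the right sides is at least $1-o(1)$ as $n\to\infty$. Thus $\beta(t)\ge\beta(t-1)-o(1)$, and
$$\sum_{t\in\mathcal W}|\beta(t)-\beta(t-1)|\le\beta_++o(1).$$
Let $V_k$ be the part of this sum with $t\in\mathcal W_k$. Since $\lambda_{k+1}=2\lambda_k$, each $t$ lies in $O(\log L)$ windows. Hence $\sum_kV_k=O(\log L)$.

For a graph $G$ define
$$\Gamma(G)=\inf_{m\in\mathbb R,\ \beta\in[\beta_-,\beta_+]}\ \sup_t\big|\mathbb P_x(d_G>t)-\exp(-e^{\beta(t-m)})\big| .$$
On $\mathcal W_k$, the function $\log\lambda_k$ is within $O(V_k\log L)$ of an affine function with slope in $[\beta_-,\beta_+]$. The map $v\mapsto\exp(-e^v)$ is Lipschitz. At the ends of the window, $e^{-\lambda_k}$ is within $O(1/L)$ of one and of zero, so monotonicity controls the remaining values of $t$. Thus
$$\Gamma(G_k)\le\max_{t\in\mathcal W_k}\big|\mathbb P_x(d_{G_k}>t)-e^{-\lambda_k(t)}\big|+O(V_k\log L+1/L).$$
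By Section V B, $\mathbb E\Gamma(G)=\mathbb E\Gamma(G_k)+o(1)$ for every $k$. Averaging over the $L$ values of $k$ and using Lemma 4, we obtain
$$\limsup_{N\to\infty}\mathbb E\,\Gamma(G)=O\big((\log L)^2/L\big).$$
Since $L$ is arbitrary, Theorem 2(b) follows. ∎

## VI. Conclusions

At large $K$, and at all rates bounded away from one, the excess distortion of the PSC is fixed by the probability $\varepsilon$ that a single variable loses a majority vote among its checks. For a typical code of any degree $K\ge3$, the source moves the number of errors by only a bounded amount. For odd $K$ this number follows a discrete Gumbel law.

Two questions remain open. We have not proved the Gumbel law for even $K$, where the comparison $q_K\le q_{K-1}$ in Lemma 3 is unavailable. Nor have we shown that the slope $\beta_G$ converges to a constant.
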